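# The Complexity of Adaptive Global Optimization for Lévy Processes and Jump Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the average error in approximating the minimum of a path on $[0,1]$ from sequentially chosen observations. For every Lévy process we determine the number of observations needed to bring the mean error, truncated at one, below $\varepsilon$, up to logarithmic factors in the cost and in $\varepsilon$. The answer is given by Neyman–Pearson problems for a single increment.

Exact orders are obtained for two classes. Suppose that a Lévy process is locally $\alpha$-stable, $1<\alpha\le2$, has a Lévy density bounded by $C|x|^{-1-\alpha}$, and has upward and downward jumps of common sizes. Then the minimal mean error with $n$ observations has order $n^{-1-1/\alpha}$, against $n^{-1/\alpha}$ without adaption. For a uniformly elliptic diffusion with bounded Lipschitz coefficients and added compound Poisson jumps of sizes $j$ and $-l$, where $j,l$ are coprime positive integers, the order is $n^{-(j+l-1)}$. One algorithm, which uses no knowledge of the process, attains all of these adaptive orders.

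*Key words and phrases.* Global optimization, average-case complexity, adaptive algorithms, Lévy processes, jump diffusions.

## 1 Introduction

The subject of this paper is the number of observations needed to approximate the global minimum of a Markov path. Average-case analysis of global optimization has relied largely on Brownian motion as a model. Calvin and Glynn [5] asked how far its conclusions survive for other Markov processes. They showed that the conclusions about non-adaptive algorithms extend to diffusions, because the path near its minimum looks Brownian. We take up their question for adaptive algorithms and for processes with jumps, where local resemblance to Brownian motion turns out not to determine the complexity.

For Brownian motion, Ritter [12] proved that the best non-adaptive error has order $n^{-1/2}$, and Asmussen et al [2] found the limit law of the error on a grid. Adaption changes the picture completely. Calvin et al [6] attained every polynomial rate, Grill et al [9] reached accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ observations, and Calvin [4] gave a lower bound.

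For Lévy processes, the error on a uniform grid was analyzed by Ivanovs [10] and by Bisewski and Ivanovs [3]. The closest work on adaptive methods is that of Figueroa-López and Tankov [7]. They expand the exit probability of a Lévy bridge over a short time, with a leading term due to two jumps, and bisect until that probability is small. The geometrically convergent method of González Cázares et al [8] simulates the law of the extremum and does not search a given path. We know of no earlier determination of the optimal adaptive rate in the presence of two-sided jumps.

The obstacle to fast search is a dip that leaves no trace in the increment of the interval containing it. Suppose that increments over time $h=1/n$ have size $h^{1/\alpha}$. Each of $n$ intervals contains a downward and an upward jump with probability of order $h^2$, and the two cancel to within the noise with probability of order $h^{1/\alpha}$. This suggests an error of order $n^{-1-1/\alpha}$. We show that hidden dips account for the whole complexity, in three settings.

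- For an arbitrary Lévy process, Theorem 5 reduces the complexity for the truncated error, up to logarithms, to testing for a dip on the basis of one increment.
- For locally stable processes satisfying conditions (A) and (B) below, Theorem 7 gives the exact order, with no logarithmic loss. When $\alpha>1$, adaption gains precisely a factor $n$. In the Merton and Kou models, which are locally Brownian, the optimal order is $n^{-3/2}$.
- For uniformly elliptic diffusions with bounded Lipschitz coefficients and compound Poisson jumps bounded away from zero and infinity, Theorem 11 relates the order to the number of jumps needed to sum to zero. Under a power-law condition on that sum it gives the exact order. Every exponent in $[1,\infty)$ occurs.

The lower bounds allow randomization and adaptive stopping. We do not identify the leading constants.

Section 2 fixes the notation and collects small-time estimates. Section 3 bounds the time that a path spends near its minimum. The complexity theorems are proved in Section 4, which ends with examples.

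## 2 Notation and Background

Let $X$ be a real, time-homogeneous strong Markov process with right-continuous paths having left limits, and let $M=\inf_{0\le t\le1}X(t)$.

An *algorithm* knows $X(0)$, observes $X$ at points $t_1,t_2,\dots\in[0,1]$, and stops after $N$ observations. Each point, and the decision to stop, is a measurable function of the earlier observations and an independent random seed. The algorithm is *non-adaptive* if $N$ is constant and the points depend on the seed alone. With $t_0=0$, its error is
$$\Delta=\min_{0\le i\le N}X(t_i)-M .$$
An *estimate* $\widehat M$ is any measurable function of the seed and the observations. The letters $c,C$ denote positive constants that may depend on the law of $X$ and on fixed exponents. We write $\asymp$ for equality up to such constants.

The *cells* of length $h$ are the intervals $[jh,(j+1)h]$. Unless another time horizon is specified, $1/h$ is an integer and the cells are those in $[0,1]$. The increment, height and depth of a cell $I=[s,s+h]$ are
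$$x_I=X(s+h)-X(s),\qquad v_I=\min\{X(s),X(s+h)\},\qquad d_I=v_I-\inf_IX .$$
We write $d(h)$ for the depth of $[0,h]$.

Let $M^I$ be the infimum of $X$ over $[0,1]\setminus(s,s+h)$. Let $\mathcal G_I$ be generated by the seed and the path on that set, and let $U_I$ be the event that no observation falls in $(s,s+h)$. Until an algorithm asks for a point of $(s,s+h)$, its run uses only $\mathcal G_I$. Hence $U_I\in\mathcal G_I$, and on $U_I$ every estimate agrees with a $\mathcal G_I$-measurable variable. Also
$$\sum_IP(U_I^c)\le EN. \tag{1}$$
At most one cell satisfies $\inf_IX<M^I$.

Now let $X$ be a Lévy process, not identically zero, with $X(0)=0$ and triplet $(b_0,\sigma^2,\Pi)$. Put $S_t=\sup_{u\le t}|X(u)|$, and define the time scale $\tau(y)$ by
$$\frac1{\tau(y)}=\frac{\sigma^2}{y^2}+\int\min\Big\{1,\frac{x^2}{y^2}\Big\}\Pi(dx)+\frac1y\Big|b_0+\int x\,(1_{|x|\le y}-1_{|x|\le1})\,\Pi(dx)\Big| .$$
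Pruitt's inequalities [11], with the Gaussian variance included in the truncated second moment, state that for $t,y>0$ and $a\ge1$,
$$P(S_t\ge y)\le\frac{Ct}{\tau(y)},\qquad P(S_t\le y)\le\frac{C\tau(y)}t,\qquad \tfrac12\tau(y)\le\tau(ay)\le2a^2\tau(y). \tag{2}$$
In particular, $cy^2\le\tau(y)\le C$ for $y\le1$.

If $d(h)>y$, the path passes below $-y$ and afterwards oscillates by more than $y$. The strong Markov property gives
$$P(d(h)>y)\le P(S_h\ge y)P(S_h\ge y/2)\le C\big(h/\tau(y)\big)^2. \tag{3}$$
We will also use time reversal: $(X((H-t)-)-X(H))_{t\le H}$ has the law of $-X$.

The exact orders for Lévy processes require the following conditions, in which $0<\alpha\le2$.

**(A)** As $t\downarrow0$, $t^{-1/\alpha}X(t)$ converges in distribution to a law charging both $(-\infty,0)$ and $(0,\infty)$. The measure $\Pi$ has a density $\nu$ with $\nu(x)\le C|x|^{-1-\alpha}$ for all $x\neq 0$.

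**(B)** $\int_0^\infty\nu(u)\nu(-u)\,du>0$.

The density bound in the next lemma is of a standard type, as is its proof by separating large and small jumps.

**Lemma 1** *Assume (A). For $0<t,h\le1$ and $y,w>0$, the variable $X(t)$ has a continuous density $g_t$, and*
$$g_t(x)\le C\min\{t^{-1/\alpha},\,t|x|^{-1-\alpha}\},\qquad P(S_t\ge y)\le Cty^{-\alpha}, \tag{4}$$
$$P\big(d(h)>y/2,\ |X(h)|\le w\big)\le Ch^2y^{-2\alpha}\min\{1,w/y\}. \tag{5}$$
*For $y\le1$, each of $X$ and $-X$ passes below $-4y$ by time $Cy^\alpha$ with probability at least $c$.*

**Proof:** Let $Ee^{i\xi X(t)}=e^{-t\psi(\xi)}$. By (A), $\xi^{-\alpha}\psi(\xi)$ converges as $\xi\to\infty$ to a number with positive real part. Fourier inversion gives a continuous density with $g_t\le Ct^{-1/\alpha}$.

The bound on $\nu$ gives $|\psi(\xi)|\le C|\xi|^{\alpha/2}$ for $|\xi|\le1$. We use the truncation inequality $P(|X(t)|\ge y)\le Ct\sup_{|\xi|\le2/y}|\psi(\xi)|$ and Etemadi's inequality $P(S_t\ge y)\le3\sup_{u\le t}P(|X(u)|\ge y/4)$. Together they show that $P(S_t\ge y)\le C(ty^{-\alpha})^{1/2}$ for all $y>0$.

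Let $|x|\ge t^{1/\alpha}$. Fix an integer $q\ge2+2/\alpha$ and put $u_0=|x|/(4q)$. Jumps of modulus greater than $u_0$ occur at a rate $\Lambda$ with $t\Lambda\le C$. Paths containing such a jump contribute at most $t\sup_{|u|>u_0}\nu(u)\le Ct|x|^{-1-\alpha}$ to $g_t(x)$.

Let $X'$ be the process with these jumps removed, with density $g'$ and maximal modulus $S'$. On $[0,t]$ its law is at most $e^{t\Lambda}$ times that of $X$. Its jumps are bounded by $u_0$, so the strong Markov property gives
$$P(S'_t\ge|x|/2)\le P(S'_t\ge u_0)^q\le C(t|x|^{-\alpha})^{q/2}.$$
Splitting the time interval in half,
$$g'_t(x)\le2\,\|g'_{t/2}\|_\infty\,P(S_t'\ge|x|/2)\le Ct|x|^{-1-\alpha}.$$
This proves the first bound in (4). The second follows by integration and Etemadi's inequality.

For $w>y/4$, (5) follows from (4) and the first inequality in (3). For $w\le y/4$, stop at the first passage below $-y/2$, which occurs by time $h$ with probability at most $Chy^{-\alpha}$. The remaining increment must fall in an interval of length $2w$ at distance at least $y/4$ from zero. By (4), this has probability at most $Cwhy^{-1-\alpha}$.

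Finally, (A) gives $P(\pm X(t)>ct^{1/\alpha})\ge c$ for small $t$. Take $t$ to be a small multiple of $y^\alpha$ and repeat such a step a fixed number of times. ∎

## 3 The Path Near Its Minimum

We need to know how many cells compete with the one containing the minimum. Fix $h,y>0$. Say that $X$ satisfies $D(y,L,p_0)$, where $L$ is a positive integer, if
$$P_x\Big(\inf_{t\le Lh}X(t)<x-2y\Big)\ge p_0\quad\text{for all }x .$$
Suppose that each cell is *marked* according to its increment and an independent coin. Let $\rho$ bound the probability of a mark, uniformly in the value at the left endpoint. The passage from a mean to an exponential tail in the next proof is Khas'minskii's argument.

**Lemma 2** *Assume $D(y,L,p_0)$ and put $\Gamma=(1+L\rho)/p_0$.*

*(a) Fix a level $a$. Let $Z$ count the marked cells $I$ with $v_I\le a+2y$ such that $X\ge a$ up to the right endpoint of $I$. For every starting point and $m>0$,*
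$$P(Z\ge m)\le2\cdot2^{-m/(3\Gamma)}.$$

*(b) Let $Z^*$ count the marked cells in $[0,\ell h]$ with $v_I\le\inf_{[0,\ell h]}X+y$. For integers $m\ge1$,*
$$P(Z^*>m)\le2\ell\cdot2^{-m/(3\Gamma)}.$$
*For a Lévy process, (b) also holds if $D(y,L,p_0)$ is assumed for $-X$ instead of $X$.*

**Proof:** Call the path alive until it goes below $a$. Let $\sigma_1$ be the first grid time with $X\le a+2y$, and let $\sigma_{j+1}$ be the first such time not earlier than $\sigma_j+Lh$. A path alive at $\sigma_j$ dies by time $\sigma_j+Lh$ with probability at least $p_0$. So the expected number of finite $\sigma_j$ at which it is alive is at most $1/p_0$.

Every counted cell ends at such a $\sigma_j$ or is one of the next $L$ cells. Hence $EZ\le\Gamma$ from every starting point. Markov's inequality and the strong Markov property give $P(Z\ge j\lceil2\Gamma\rceil)\le2^{-j}$, which proves (a).

For (b), let $t$ be the first grid time at which $X$ is within $y$ of the infimum. At most one counted cell precedes $t$. From $t$ to $\ell h$ the path stays at or above $a=X(t)-y$, and the counted cells have height at most $a+2y$. Apply (a) at each of the $\ell$ possible values of $t<\ell h$. The last assertion follows by time reversal. ∎

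For the rest of this section $X$ is a Lévy process. By (2), for $y\le4$ at least one of $X$ and $-X$ satisfies $D(y,\lceil C\tau(y)/h\rceil,1/4)$. Therefore, for $\ell\le1/h$,
$$P(Z^*>m)\le\frac2h\exp\Big(-\frac{cm}{1+\rho\,\tau(y)/h}\Big). \tag{6}$$

Let $V_\ell$ be the number of $j\in\{0,\dots,\ell\}$ with $X(jh)\le\inf_{[0,\ell h]}X+y$. Put
$$F^-(t)=P\Big(\inf_{[0,t]}X\ge-y\Big),\qquad F^+(t)=P\Big(\sup_{[0,t]}X\le y\Big).$$
Both functions are non-increasing, and time reversal gives
$$EV_\ell=\sum_{j=0}^\ell F^+(jh)F^-((\ell-j)h). \tag{7}$$

**Lemma 3** *If both $X$ and $-X$ satisfy $D(y,L,p_0)$, then $EV_\ell\le10L/p_0$ for every $\ell$.*

**Proof:** Put $H=\ell h$. By time reversal it suffices to bound the contribution of the times $jh\le H/2$ by $5L/p_0$. Choose $a\in y\mathbb Z$ with $\inf_{[0,H]}X\in[a,a+y)$. The points counted by $V_\ell$ then lie in $[a,a+2y]$.

Let $f=P(\inf_{[0,H/2]}X\ge-2y)$. In the notation of the previous proof, let $A_a$ be the event that $\sigma_1\le H/2$ and the path is alive at $\sigma_1$. The Markov property and the argument of that proof give
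$$\sum_{jh\le H/2}P\Big(X(jh)\le a+2y,\ \inf_{[0,H]}X\ge a\Big)\le P(A_a)\,\frac L{p_0}\,f .$$
By the strong Markov property at $\sigma_1$,
$$P(A_a)f\le P\Big(\inf_{[0,H/2]}X\in[a-2y,a+2y]\Big).$$
These probabilities sum to at most $5$ over $a\in y\mathbb Z$. ∎

For a cell $I=[s,s+h]$, define
$$B_I(y)=\{X\ge X(s)-y\text{ on }[0,s]\}\cap\{X\ge X(s+h)-y\text{ on }[s+h,1]\},$$
and put $\Theta(y,h)=\sum_IP(B_I(y))$. The event $B_I(y)$ is independent of the increments within $I$. By (7), $\Theta(y,h)=EV_{1/h-1}$. When all cells are marked we have $V_\ell\le Z^*+1$, so (6) yields
$$\Theta(y,h)\le C\big(1+\tau(y)/h\big)\log(2/h),\qquad y\le4. \tag{8}$$

For a bound in the other direction, let
$$\vartheta(y)=E\int_0^11\{X(t)\le M+y\}\,dt .$$

**Lemma 4** *For every non-zero Lévy process and $0<y\le1$,*
$$h\,\Theta(y,h)\ge\vartheta(y)\ge c\,\tau(y).$$

**Proof:** We have $\vartheta(y)=\int_0^1F^+(t)F^-(1-t)\,dt$. The first inequality therefore follows from (7) and monotonicity.

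By (2), we can choose $t_0=c\tau(y)\le1$ with $P(S_{t_0}\le y)\ge1/2$. Let $T\le T'$ be the first and last times at which $M$ is attained, as a value or as a left limit. For $a\in y\mathbb Z$ put
$$\sigma_a=\inf\{t:X(t)<a\},\qquad \ell_a=\min\{t_0,1-\sigma_a\},\qquad A_a=\{\sigma_a\le1,\ X(\sigma_a)\ge a-y\}.$$
If $M\in[a-y,a)$, then $A_a$ occurs, $\sigma_a\le T$, and the path falls by at most $y$ from $X(\sigma_a)$ on $[\sigma_a,1]$. Summing over $a$,
$$E\min\{t_0,1-T\}\le\sum_aE\big[\ell_aF^-(1-\sigma_a);A_a\big].$$

Let $A'_a\subset A_a$ be the event that the path stays within $y$ of $X(\sigma_a)$ for a time $\ell_a$, and then stays at or above $X(\sigma_a+\ell_a)-y$ until time one. On $A_a$, its conditional probability given the past at $\sigma_a$ is at least $F^-(1-\sigma_a)/2$.

On $A'_a$ we have $M\in[a-3y,a]$, and the path spends time at least $\ell_a$ at or below $M+4y$. At most four of the events $A'_a$ can occur together. Thus
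$$E\min\{t_0,1-T\}\le8\vartheta(4y).$$
Time reversal gives the same bound for $E\min\{t_0,T'\}$. The two minima add up to at least $t_0$, so $\vartheta(4y)\ge t_0/16$. Replace $y$ by $y/4$ and use (2). ∎

## 4 Approximation of the Minimum

Both of our algorithms are *bisection searches*. Such a search first observes the endpoints of all cells of length $h_0$, and these cells are active at level $0$. At level $k$ it selects some of the active cells, which have length $h_k=2^{-k}h_0$, and observes their midpoints. Their halves are the active cells at level $k+1$. An active cell $I$ is *$y$-eligible* if $v_I$ exceeds the smallest value observed before that level's bisections by at most $y$.

For the analysis, choose nested cells $I_0\supset I_1\supset\cdots$ of lengths $h_0,h_1,\dots$, each with infimum $M$, taking the leftmost when there is a choice. Let $K$ be the first level at which the cell of this chain is not selected. Then $\Delta\le d_{I_k}$ for $k\le K$. At level $K$ the smallest observed value lies between $M$ and $v_{I_K}=M+d_{I_K}$. Consequently,
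$$d_{I_K}\le y\ \Longrightarrow\ I_K\text{ is }y\text{-eligible, and all }y\text{-eligible cells at level }K\text{ have height}\le M+2y. \tag{9}$$

We begin with arbitrary Lévy processes. Since $\Delta$ need not be integrable, we define
$$\operatorname{comp}(\varepsilon)=\inf\big\{EN:\ E\min\{\Delta,1\}\le\varepsilon\big\},$$
where the infimum is over all algorithms.

For $0<y\le1$ and $h\in\{1,\frac12,\frac13,\dots\}$, call a measurable function $\varphi:\mathbb R\to[0,1]$ *admissible* for $(y,h,\varepsilon)$ if
$$y\,\frac{\tau(y)}h\,E\big[1-\varphi(X(h));\ d(h)>y\big]\le\varepsilon .$$
Put
$$\mathcal N(\varepsilon)=\sup_{y,h}\ \frac{\tau(y)}h\ \inf_{\varphi\text{ admissible}}E\varphi(X(h)). \tag{10}$$
Here $\varphi$ is a test for a dip of depth $y$ based on one increment, and $\tau(y)/h$ stands for the number of cells near the minimum. The infimum is a Neyman–Pearson problem, solved by thresholding $P(d(h)>y\mid X(h)=x)$.

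**Theorem 5** *Let $X$ be any non-zero Lévy process. For $0<\varepsilon<1/2$ and $\lambda=\log(1/\varepsilon)$,*
$$c\,\mathcal N(C\varepsilon)\ \le\ \operatorname{comp}(\varepsilon)\ \le\ C\lambda^3\big(1+\mathcal N(c\varepsilon/\lambda^3)\big).$$
*The upper bound is attained by an algorithm that obeys it on every path.*

**Proof:** *Lower bound.* Take an algorithm with $E\min\{\Delta,1\}\le\varepsilon$, and fix $y$ and $h$. Write $B_I=B_I(y/2)$ and $\Theta=\Theta(y/2,h)$, and define
$$\varphi(x)=\Theta^{-1}\sum_IP(B_I\setminus U_I\mid x_I=x).$$
Since $B_I$ is independent of $x_I$, we have $0\le\varphi\le1$. By (1), $\Theta\,E\varphi(X(h))\le EN$.

On $B_I\cap U_I\cap\{d_I>y\}$ we have $\inf_IX<M^I-y/2$. These events are therefore disjoint, and each implies $\Delta>y/2$. Given $x_I$, the depth $d_I$ is independent of $\mathcal G_I$. Hence
$$\varepsilon\ge\frac y2\sum_IP(B_I\cap U_I,\ d_I>y)=\frac y2\,\Theta\,E\big[1-\varphi(X(h));\ d(h)>y\big].$$
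Lemma 4 and (2) give $\Theta\ge c\tau(y)/h$. So $\varphi$ is admissible for $(y,h,C\varepsilon)$, and $(\tau(y)/h)E\varphi(X(h))\le C\,EN$.

*Upper bound.* Put $\varepsilon'=c_1\varepsilon/\lambda^3$, with $c_1$ to be chosen. We use the scales $y=1,\frac12,\frac14,\dots$ that are at least $\varepsilon/8$. The smallest of them, $y_*$, is at most $\varepsilon/4$. By (3) there is $k_*\le C\lambda$ such that, with probability at least $1-\varepsilon/4$, all cells of length $2^{-k_*}$ have depth at most $y_*$.

We run a bisection search with $h_0=1$ and stop at level $k_*$. For $k<k_*$, $h=h_k$ and each scale $y$, choose $\varphi$ admissible for $(y,h,\varepsilon')$ with
$$(\tau(y)/h)\,E\varphi(X(h))\le1+\mathcal N(\varepsilon').$$
Mark a level-$k$ cell for scale $y$ if $h>\tau(y)$, or if $|x_I|>y$, or if an independent coin with success probability $\varphi(x_I)$ succeeds. By (2), the marking probability $\rho$ satisfies $\rho\,\tau(y)/h\le C(1+\mathcal N(\varepsilon'))$.

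Let $m=\lceil C_1\lambda(1+\mathcal N(\varepsilon'))\rceil$. For each $y<1$, select $m$ of the $2y$-eligible cells marked for $y$, or all of them if there are fewer. For $y=1$ do the same without requiring eligibility. There are $O(\lambda^2)$ pairs $(k,y)$, so the cost has the stated bound.

Say that *overflow* occurs if, for some pair with $y<1$, more than $m$ marked cells have height at most $M+4y$, or if, for some pair with $y=1$, more than $m$ cells are marked. By (6), and a binomial tail bound when $y=1$, overflow has probability at most $\varepsilon/4$ for large $C_1$.

Suppose that there is no overflow and that $K=k<k_*$. Suppose also that $I=I_K$ has depth in $(y,2y]$ for a scale $y<1$. By (9), $I$ is not marked for $y$. Thus $h\le\tau(y)$, $|x_I|\le y$, and the coin failed. Both endpoint values are at most $M+3y$, so $B_I(3y)$ occurs. By independence and (8), this situation has probability at most
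$$\Theta(3y,h)\,E\big[1-\varphi(X(h));\ d(h)>y\big]\le C\lambda\varepsilon'/y .$$
Since $\Delta\le2y$, it contributes at most $C\lambda\varepsilon'$ to the mean error.

If instead the depth exceeds one, then $I$ is not marked for scale one. Summing over all $1/h$ cells bounds this contribution by $C\varepsilon'$. Altogether,
$$E\min\{\Delta,1\}\le\varepsilon/4+\varepsilon/4+y_*+C\lambda^3\varepsilon'\le\varepsilon$$
for small $c_1$. ∎

**Corollary 6** *Every Lévy process satisfies $\operatorname{comp}(\varepsilon)\le C\varepsilon^{-1}\log^6(1/\varepsilon)$ for $0<\varepsilon<1/2$.*

**Proof:** By (3), $\varphi=0$ is admissible unless $\tau(y)/h\le C/\varepsilon$. The test $\varphi=1$ is always admissible. So $\mathcal N(\varepsilon)\le C/\varepsilon$. ∎

The algorithm of Theorem 5 depends on the law of $X$ and loses logarithmic factors. For locally stable processes both defects can be removed.

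**Algorithm $\mathcal A_n$.** Run a bisection search with $h_0=1/n$. For $k\ge0$ and $i\in\mathbb Z$ put
$$y_i=2^i,\qquad m_{k,i}=\Big\lfloor\frac n{(1+k)^2(1+|i|)^2}\Big\rfloor .$$
At level $k$, for each $i$, select the $m_{k,i}$ cells with the largest $|x_I|$ among the $y_i$-eligible cells. Select all of them if there are fewer, and break ties by position.

The number of observations is at most $n+\sum_{k,i}m_{k,i}\le5n$.

**Theorem 7** *Let $X$ be a Lévy process satisfying (A), and let $0<p<2\alpha$. For all large $n$, the algorithm $\mathcal A_n$ has*
$$E\Delta^p\le Cn^{-1-1/\alpha}.$$
*If (B) also holds, there is $\delta>0$ such that, for all large $n$, every algorithm with $EN\le n$ and every estimate satisfy*
$$P(|\widehat M-M|>\delta)\ge cn^{-1-1/\alpha}.$$

Under (A) and (B), the minimal $p$th moment of the error therefore has exact order $n^{-1-1/\alpha}$. Two lemmas are needed for the proof. The first applies to general Markov processes.

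**Lemma 8** *Let $\delta,\beta>0$, and let $a(h)>0$ be such that the variables $x_I/a(h)$, over all cells and all $h$, are tight. Suppose that for every $z$ there is $c_z>0$ such that, for all small $h$ and all cells $I=[s,s+h]$,*
$$P\big(d_I>3\delta\mid X(s),X(s+h)\big)\ge c_zh^{\beta+1}\quad\text{a.s. on }\{|x_I|\le za(h)\}.$$
*Then for all large $n$, every algorithm with $EN\le n$ and every estimate satisfy $P(|\widehat M-M|>\delta)\ge cn^{-\beta}$.*

**Proof:** Write $\eta=P(|\widehat M-M|>\delta)$ and $\vartheta=\vartheta(\delta/2)$. Right-continuity gives $\vartheta>0$. We may assume that $\eta\le\vartheta/16$. Choose $z$ with $P(|x_I|>za(h))\le\vartheta/16$ for all cells, and let $1/h=\lceil16n/\vartheta\rceil$. The event
$$C_I=U_I\cap\{v_I\le M^I+\delta\}\cap\{|x_I|\le za(h)\}\cap\{\widehat M\ge M^I-\delta\}$$
belongs to $\mathcal G_I$. On $C_I\cap\{d_I>3\delta\}$ we have $\inf_IX<M^I-2\delta$, and hence $\widehat M-M>\delta$. These events are disjoint, so the Markov property gives
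$$\eta\ge c_zh^{\beta+1}\sum_IP(C_I).$$

By Fatou's lemma, for small $h$ the expected number of cells whose left endpoint has value at most $M+\delta$ is at least $\vartheta/(2h)$. Each such cell satisfies $v_I\le M^I+\delta$.

The requirements $U_I$ and $|x_I|\le za(h)$ each remove at most $\vartheta/(16h)$ cells on average. If $\widehat M<M^I-\delta$, then either $|\widehat M-M|>\delta$ or $I$ is the unique cell with $M^I>M$. So the last requirement removes at most $\eta/h+1$ cells on average. Thus $\sum_IP(C_I)\ge\vartheta/(4h)$ for large $n$, and $\eta\ge ch^\beta$. ∎

For the upper bound, fix $(k,i)$ and abbreviate $h=h_k$, $y=y_i$ and $m=m_{k,i}$. Let $E_{k,i}$ be the event that some cell $I$ of length $h$ has the following two properties:

- $\inf_IX=M$ and $y/2<d_I\le y$;
- at least $m$ other cells $I'$ of length $h$ have $v_{I'}\le M+2y$ and $|x_{I'}|\ge|x_I|$.

This event is defined by the path alone. By (9), for the algorithm $\mathcal A_n$,
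$$\{K=k,\ y/2<d_{I_K}\le y\}\subset E_{k,i}. \tag{11}$$

**Lemma 9** *Assume (A). Then $P(E_{k,i})\le Chy^{-2\alpha}$ for all $k,i$. For $i\ge1$,*
$$P(E_{k,i})\le Chy^{-2\alpha}(m+1)^{-1/\alpha}. \tag{12}$$
*For $i\le0$ and $m\ge1$, with $R=y^\alpha/h$ and $\theta=(1+|i|)/m$,*
$$P(E_{k,i})\le C\theta^{1/\alpha}\min\{\theta,R^{-1}\}+Ch^{-1}e^{-cm}. \tag{13}$$

**Proof:** The first bound follows by summing (5) over the cells. It implies (12) when $m<2/\alpha$.

Let $i\ge1$ and $m\ge2/\alpha$. Let $W_I$ be the $m$th largest absolute increment among the cells other than $I$, or zero if there are fewer than $m$. It is independent of the increments within $I$, and the cell in $E_{k,i}$ has $|x_I|\le W_I$. By (4) and a union bound over sets of $m$ cells,
$$P(W_I>w)\le\big(C/(mw^\alpha)\big)^m .$$
Hence $EW_I\le Cm^{-1/\alpha}$, and (5) gives (12).

Now let $i\le0$. By Lemma 1, both $X$ and $-X$ satisfy $D(2y,L,c)$ with $L=\lceil CR\rceil$. If $R<1$, mark all cells. Lemma 2(b) then bounds $P(E_{k,i})$ by the last term of (13).

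Suppose that $R\ge1$. Mark the cells whose absolute increment exceeds $y$, so that $L\rho\le C$ by (4). Lemma 2(b) gives the same bound for the part of $E_{k,i}$ on which $|x_I|>y$.

There remains the case $R\ge1$ and $|x_I|\le y$. Both endpoint values of $I$ are then at most $M+2y$, so $B_I=B_I(2y)$ occurs. Call a cell $I'\ne I$ *low* if $v_{I'}$ exceeds the value at the nearer endpoint of $I$ by at most $2y$. Every cell other than $I$ of height at most $M+2y$ is low.

Redefine $W_I$ as the $m$th largest absolute increment among the low cells, or zero if there are fewer than $m$. Again $|x_I|\le W_I$, and the pair $(B_I,W_I)$ is independent of the increments within $I$. By (5), the probability of the remaining case is at most
$$CR^{-2}\sum_IE\big[\min\{1,W_I/y\};B_I\big]=CR^{-2}\int_0^1\sum_IP(B_I,\ W_I>uy)\,du. \tag{14}$$

We bound the last sum in two ways. Lemma 3 bounds it by $\Theta(2y,h)\le CR$. Next, on $B_I\cap\{W_I>uy\}$, one side of $I$ contains at least $m/2$ low cells with absolute increment greater than $uy$. Mark the cells with such increments and put $z=\min\{R,u^{-\alpha}\}$. By (4), $1+L\rho\le Cz$. Lemma 2(a), applied to the path after $I$ and to the reversed path before $I$, gives
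$$P(B_I,\ W_I>uy)\le4e^{-cm/z}.$$
There are $1/h=R\,2^{\alpha|i|}$ cells. The sum in (14) is therefore at most
$$CR\min\big\{1,\ 2^{\alpha|i|}e^{-c(1+|i|)/(\theta z)}\big\}\le CR\min\{1,\theta z\}^{1+2/\alpha}.$$
To see the last inequality, note that it is trivial when $\theta z$ exceeds a small constant. Otherwise the second entry of the minimum is at most $e^{-c/(2\theta z)}$.

Finally,
$$\min\{1,\theta z\}^{1+2/\alpha}\le\min\{1,\theta R\}\,\min\{1,\theta^{2/\alpha}u^{-2}\},$$
and the last factor has integral at most $2\theta^{1/\alpha}$. Substitution in (14) proves (13). ∎

**Proof of Theorem 7:** *Upper bound.* Choose $i_*=O(\log n)$ so that $y_*=2^{-i_*}$ satisfies $y_*^p\le n^{-1-1/\alpha}$. By (11),
$$E\Delta^p\le y_*^p+\sum_{k\ge0}\ \sum_{i>-i_*}y_i^pP(E_{k,i}).$$
By (12), the terms with $i\ge1$ sum to at most
$$Cn^{-1-1/\alpha}\sum_{k\ge0}\sum_{i\ge1}2^{-k}\,2^{i(p-2\alpha)}\big((1+k)(1+i)\big)^{2/\alpha}\le Cn^{-1-1/\alpha}.$$
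By the first bound of Lemma 9, the terms with $i\le0$ and $k>k_*$ sum to at most $Cy_*^{p-2\alpha}2^{-k_*}$. This is at most $n^{-1-1/\alpha}$ for a suitable $k_*=O(\log n)$.

In the remaining range, $m_{k,i}\ge cn/\log^4n$ and $1/h_k\le n^C$. The last terms in (13) thus sum to less than any negative power of $n$. Moreover,
$$\theta\le C(1+k)^2(1+|i|)^3/n,\qquad R=n2^ky_i^\alpha .$$
Put $\omega=p/(2\alpha)\in(0,1)$. Since $\min\{\theta,R^{-1}\}\le\theta^{1-\omega}R^{-\omega}$,
$$y_i^p\,\theta^{1/\alpha}\min\{\theta,R^{-1}\}\le Cn^{-1-1/\alpha}\,2^{-\omega k}\,2^{-p|i|/2}\big((1+k)(1+|i|)\big)^{C}.$$
Summing over $k$ and $i$ completes the upper bound.

*Lower bound.* By (B), there are $0<u_0<u_1$ with $\int_{u_0}^{u_1}\nu(u)\nu(-u)\,du>0$. Let $\nu_+$ and $\nu_-$ be the restrictions of $\nu$ to $[u_0,u_1]$ and $[-u_1,-u_0]$. Their convolution is continuous and positive at zero. It is therefore bounded below by a positive constant on some interval $[-z_0,z_0]$ with $z_0\le u_0/4$.

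Write $X=X'+J$, where $J$ is compound Poisson with Lévy density $\nu_++\nu_-$ and $X'$ is independent of $J$. Consider the event that $J$ makes exactly two jumps in $[0,h]$, first down and then up, and that $|X'|\le z_0/2$ on $[0,h]$. For small $h$, on this event $X(h)$ has a density of at least $ch^2$ on $[-z_0/2,z_0/2]$. When $X(h)$ lies in that interval, $d(h)\ge3u_0/4$.

Take $\delta=u_0/5$. Dividing by $g_h\le Ch^{-1/\alpha}$ gives
$$P(d(h)>3\delta\mid X(h))\ge ch^{2+1/\alpha}\quad\text{on }\{|X(h)|\le z_0/2\}.$$
Lemma 8 applies with $a(h)=h^{1/\alpha}$ and $\beta=1+1/\alpha$. ∎

For comparison we record the non-adaptive order. The upper bound is known; the point is that no other design improves on the order of the grid.

**Theorem 10** *Assume (A) with $1<\alpha\le2$. The infimum of $E\Delta$ over non-adaptive algorithms with $n$ observations has exact order $n^{-1/\alpha}$.*

**Proof:** Theorem 2 of [3] gives $E\Delta=O(n^{-1/\alpha})$ on the uniform grid when the scaling limit in (A) holds, $\alpha>1$, and $\int_{|x|>1}|x|\,\Pi(dx)<\infty$. The last condition follows from the bound on $\nu$.

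For the lower bound, note that $X(1/2)$ takes both signs with positive probability. Hence there are $b\in(0,1/2)$ and $c_0>0$ such that, with probability at least $c_0$, the path exceeds $X(1/2)+c_0$ throughout $[0,b]\cup[1-b,1]$.

For $t\in[b,1-b]$ and $y\le1$,
$$P(X(t)\le M+y)=F^+(t)F^-(1-t)\le F^+(b)F^-(b).$$
Apply (7) and Lemmas 1 and 3 with $h=b/\ell$. They give $(\ell+1)F^+(b)F^-(b)\le C(1+\ell y^\alpha/b)$. Letting $\ell\to\infty$, we get $F^+(b)F^-(b)\le Cy^\alpha$.

Every non-adaptive algorithm therefore has $P(\Delta\le y)\le1-c_0+Cny^\alpha$ for $y<c_0$. Take $y$ to be a small multiple of $n^{-1/\alpha}$. ∎

We next add jumps to diffusions of the kind studied in [5]. Let
$$dX(t)=b(X(t))\,dt+\sigma(X(t))\,dB(t)+dJ(t),\qquad X(0)=x_0, \tag{15}$$
where $B$ is Brownian motion, $b$ and $\sigma$ are bounded and Lipschitz, and $\inf\sigma>0$. The process $J$ is compound Poisson with positive rate and is independent of $B$. Its jump law $\mu$ is supported in $\{u_0\le|u|\le u_1\}$, where $0<u_0\le u_1<\infty$. Put
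$$r=\inf\{j\ge1:\ 0\in\operatorname{supp}\mu^{*j}\}\in\{2,3,\dots,\infty\}.$$

**Theorem 11** *Let $X$ satisfy (15) under these assumptions.*

*(a) Suppose that $r<\infty$ and that $\mu^{*r}([-w,w])\asymp w^\gamma$ as $w\downarrow0$, for some $\gamma\in[0,2]$. Put $\beta=r-1+\gamma/2$. For all large $n$, the algorithm $\mathcal A_n$ has $E\Delta\le Cn^{-\beta}$. Every algorithm with $EN\le n$ and every estimate have $P(|\widehat M-M|>u_0/4)\ge cn^{-\beta}$.*

*(b) If $r=\infty$, then $\mathcal A_n$ has $E\Delta=O(n^{-\beta})$ for every $\beta>0$.*

**Proof:** We use Aronson's bounds [1]. For $t\le1$, the transition density from $x$ to $x'$ of the diffusion without jumps lies between $ct^{-1/2}e^{-C(x-x')^2/t}$ and $Ct^{-1/2}$.

Let $Y=X-J$, and let $O_I$ be the oscillation of $Y$ on a cell $I$ of length $h$. The coefficients are bounded, so the exponential martingale inequality gives
$$P\big(O_I>z\sqrt h\ \big|\ J,\text{ the path before }I\big)\le Ce^{-cz^2}. \tag{16}$$
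Let $n_I$ be the number of jumps in $I$ and $J_I$ their sum. Then $d_I\le u_1n_I+O_I$, and $d_I\le O_I$ if $n_I\le1$.

*Upper bounds.* The error is at most the oscillation of $X$ on $[0,1]$, which has all moments. An event of probability $q$ therefore contributes $O(\sqrt q)$ to $E\Delta$. Call an event negligible if its probability is smaller than every negative power of $n$.

Put $i_*=\lceil\beta\log_2n\rceil$ and $k_*=2i_*$. Except with probability $O(n^{-2\beta})$, every cell at level $k_*$ has $n_I\le1$ and $O_I\le n^{-\beta}$. Thus $\{K\ge k_*\}$ contributes $O(n^{-\beta})$. So do depths $d_{I_K}$ that are at most $2^{-i_*}$ or greater than $2^{i_*}$.

It remains to treat $k<k_*$ and $|i|\le i_*$, where $m=m_{k,i}\ge cn/\log^4n$. Write $h=h_k$, $y=y_i$ and $w=C_1\sqrt{h(1+k+|i|)}$. Outside a negligible event, the following hold for all these pairs and the cells of length $h$:

1. $J$ has fewer than $m/2$ jumps in $[0,1]$.
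2. Every cell has $O_I\le\sqrt h\log n$.
3. Fewer than $m/2$ cells have $O_I>w$.
4. If $y\le2\sqrt h\log n$, then fewer than $m$ cells have height at most $M+2y$.

The first property is a Poisson tail bound, and the second follows from (16). For the third, (16) shows that the count is dominated by a binomial variable with mean at most $m/100$, provided $C_1$ is large. For the fourth, Aronson's lower bound gives $D(2y,\lceil y^2/h\rceil,c)$. Apply Lemma 2(b) with all cells marked, so that $\Gamma=O(\log^2n)$.

Suppose that these properties hold, that $K=k$, and that $I=I_K$ has depth in $(y/2,y]$. By (11) and property 4, $d_I>\sqrt h\log n$. Hence $I$ contains a jump, by property 2. By (11) and properties 1 and 3, $|x_I|\le w$. It follows that
$$|J_I|\le w+O_I, \tag{17}$$
and the right side tends to zero uniformly as $n\to\infty$.

In case (a), this forces $n_I\ge r$ for large $n$. Cells with $n_I\ge r+1$ contribute at most
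$$\sum_k\sum_IE[u_1n_I+1;\ n_I\ge r+1]\le C\sum_kh_k^r\le Cn^{-r}\le Cn^{-\beta}. \tag{18}$$
If $n_I=r$, then $y\le C$. By (16), given $J$ the variable $O_I/\sqrt h$ is stochastically dominated by a fixed variable $\zeta$ with a Gaussian tail. Therefore
$$P\big(n_I=r,\ |J_I|\le w+O_I\big)\le Ch^rE(w+\sqrt h\,\zeta)^\gamma\le Ch^{\beta+1}(1+k+|i|).$$
Multiply by $y_i/h_k$ and sum over $k\ge0$ and $i\le C$. The result is $O(n^{-\beta})$.

In case (b), fix an integer $r'\ge\beta$. For large $n$, (17) forces $n_I\ge r'+1$, and (18) applies with $r'$ in place of $r$.

*Lower bound.* We check the hypotheses of Lemma 8 with $a(h)=\sqrt h$ and $\delta=u_0/4$. Tightness follows from $Ex_I^2\le Ch$.

Condition on the path up to the last jump in the cell, or up to its left endpoint if there is no jump. The remaining time is distributed as the minimum of $h$ and an exponential variable. Aronson's upper bound then shows that the transition density of $X$ over time $h$ is at most $Ch^{-1/2}$.

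Consider the event that the cell has exactly $r$ jumps, all in its first half, that the first is negative, and that $|J_I|\le\sqrt h$. For small $h$, a sum this small must have a negative term. By exchangeability, the event has probability at least $ch^{r+\gamma/2}$. Given $J$, the oscillation of $Y$ on the first half is at most $C\sqrt h$ with probability at least $1/2$.

On the second half we apply Aronson's lower bound. Starting from $x$, the terminal value then has a density of at least $c_zh^{r+\gamma/2-1/2}$ on $\{x':|x'-x|\le z\sqrt h\}$, jointly with the events just described. For these paths $d_I\ge u_0-(C+z)\sqrt h>3\delta$. Dividing by the transition density gives the bound $c_zh^{\beta+1}$ required in Lemma 8. ∎

We end with some particular processes.

Brownian motion with drift and added compound Poisson jumps satisfies (A) and (B) with $\alpha=2$ when the jumps are Gaussian (the Merton model) or two-sided exponential (the Kou model). The minimal mean error has order $n^{-1/2}$ without adaption and $n^{-3/2}$ with it. So an arbitrarily small positive rate of such jumps leaves the non-adaptive order unchanged, but raises the adaptive cost from polylogarithmic to order $\varepsilon^{-2/3}$.

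Strictly stable processes with jumps of both signs, and CGMY processes, satisfy (A) and (B) when their index $\alpha$ lies in $(1,2)$. The two orders are then $n^{-1/\alpha}$ and $n^{-1-1/\alpha}$. For the Cauchy and normal inverse Gaussian processes $\alpha=1$, and the minimal adaptive mean error has order $n^{-2}$. The scaling limits for these families are identified in [3, Section 2.3].

In (15), let the jumps take two values $a>0$ and $-a'<0$, both with positive probability. If $a/a'=j/l$ in lowest terms, then $r=j+l$ and $\gamma=0$, and the minimal mean error has order $n^{-(j+l-1)}$. The case $j=l=1$, with constant coefficients, shows that the power of $\varepsilon$ in Corollary 6 cannot be improved. If $a/a'$ is irrational, or if all jumps have the same sign, the error of $\mathcal A_n$ decreases faster than every power of $n$.

Finally, fix $r\ge2$ and $0<\gamma\le2$. Let each jump equal $-(r-1)$ or $1+\xi$ with equal probabilities, where
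$$P(\xi\le w)=(rw)^{\gamma/(r-1)},\qquad 0\le w\le1/r .$$
The shortest sum whose support contains zero has one negative and $r-1$ positive jumps, and $\mu^{*r}([-w,w])\asymp w^\gamma$. Together with the previous example, this shows that every $\beta\ge1$ is the optimal exponent for some locally Brownian process.

## References

[1] Aronson, D. G., Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* **22** (1968), 607–694.

[2] Asmussen, S., Glynn, P. and Pitman, J., Discretization error in simulation of one-dimensional reflecting Brownian motion. *Ann. Appl. Probab.* **5** (1995), 875–896.

[3] Bisewski, K. and Ivanovs, J., Zooming-in on a Lévy process: failure to observe threshold exceedance over a dense grid. *Electron. J. Probab.* **25** (2020). Theorem and section numbers refer to arXiv:1904.06162.

[4] Calvin, J. M., A lower bound on complexity of optimization on the Wiener space. *Theoret. Comput. Sci.* **383** (2007), 132–139.

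[5] Calvin, J. M. and Glynn, P. W., Complexity of non-adaptive optimization algorithms for a class of diffusions. *Stochastic Models* **12** (1996), 343–365.

[6] Calvin, J. M., Hefter, M. and Herzwurm, A., Adaptive approximation of the minimum of Brownian motion. *J. Complexity* **39** (2017), 17–37.

[7] Figueroa-López, J. E. and Tankov, P., Small-time asymptotics of stopped Lévy bridges and simulation schemes with controlled bias. *Bernoulli* **20** (2014), 1126–1164.

[8] González Cázares, J. I., Mijatović, A. and Uribe Bravo, G., Geometrically convergent simulation of the extrema of Lévy processes. *Math. Oper. Res.* **47** (2022), 1141–1168.

[9] Grill, J.-B., Valko, M. and Munos, R., Optimistic optimization of a Brownian. *Advances in Neural Information Processing Systems* **31** (2018), 3005–3014.

[10] Ivanovs, J., Zooming in on a Lévy process at its supremum. *Ann. Appl. Probab.* **28** (2018), 912–940.

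[11] Pruitt, W. E., The growth of random walks and Lévy processes. *Ann. Probab.* **9** (1981), 948–956.

[12] Ritter, K., Approximation and optimization on the Wiener space. *J. Complexity* **6** (1990), 337–364.
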